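\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\f}{\mathbf{f}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{A Short Proof that Linear Stimulus Mixing\\ Reduces Encoding Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cortical neuron that is shown two stimuli often responds with a weighted
average of its responses to each one. Orhan and Ma showed that, in a large
population with correlated additive noise, the optimal estimate of either
stimulus becomes strictly more variable as the two weights approach each other.
Their proof uses a Fourier analysis of the noise covariance, a large-population
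expansion of its eigenvalues and an inequality for the derivative of the
variance. Here, we replace these steps with one change of variables. The sum and
the difference of the responses of the model's two groups of neurons are
independent, and the mixing weight does nothing but scale the signal in the
difference. This gives an exact formula for the variance from which the result
can be read off. We further show that the result holds for every population size
without circular symmetry, and that it remains strict as the population grows.
Finally, we obtain Orhan and Ma's condition for optimal mixing by completing a
square.
\end{abstract}

\section*{Introduction}
The receptive field of a visual neuron often contains more than one object. In
areas such as MT and IT, the response to two objects is then close to a weighted
average of the two separate responses (Recanzone et al., 1997; Zoccolan et al.,
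2005). How well can the individual objects be recovered from such responses?
Eurich (2002) posed this question in terms of Fisher information. Orhan and Ma
(2015) studied it for two correlated groups of neurons, each of which gives
weight $w$ to one stimulus and $1-w$ to the other. Their main analytical result
is that, for additive noise and a large population, the asymptotic variance of
the optimal estimator strictly decreases with $w$ on $0.5<w<1$.

To prove this, they invert the covariance matrix blockwise, diagonalize the
blocks in the Fourier basis, expand the eigenvalues for a large population, and
bound the derivative of the variance by comparing four Fourier sums. We know of
no other proof, and a recent survey still quotes the result with its
large-population approximation (Shi et al., 2026).

In this article, we prove the result by adding and subtracting the responses of
the two groups. This transformation is classical. Li and Atick (1994), for
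example, use it to decorrelate the signals from the two eyes. The analogous
coordinates for the stimuli, their sum and their difference, are used by Keemink
et al.\ (2018) to study decoding biases. Our contribution is the observation
that the transformation isolates the mixing weight, so that the spectrum of the
noise never has to be computed. The proof consists of
Equations~\ref{means}--\ref{variance}. The subsections after it treat the
large-population limit, extensions, and the separate problem of optimal mixing.

\section*{Materials and Methods}
\subsection*{The encoding model}
Let $\f(s)\in\mathbb{R}^n$ be the vector of mean responses of $n$ neurons to a
single stimulus $s$. Two groups of $n$ neurons respond to a pair $(s_1,s_2)$
according to
\begin{equation}
\rr_1=w\f(s_1)+(1-w)\f(s_2)+\boldsymbol{\varepsilon}_1,\qquad
\rr_2=(1-w)\f(s_1)+w\f(s_2)+\boldsymbol{\varepsilon}_2 .
\label{model}
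\end{equation}
The noise $(\boldsymbol{\varepsilon}_1,\boldsymbol{\varepsilon}_2)$ is Gaussian
with mean zero and a positive definite covariance
\begin{equation}
Q=\sigma^2\begin{bmatrix}A&B\\B&A\end{bmatrix}
\label{cov}
\end{equation}
that depends neither on the stimuli nor on $w$. We write $\m_i=\f'(s_i)$ and
assume $\m_1,\m_2\neq0$, so that the responses are sensitive to both stimuli.
This is automatic for nonconstant von Mises tuning functions with $n\geq3$
distinct preferred stimuli $\phi_k$, whose derivatives vanish only where
$\sin(s-\phi_k)=0$.

A Gaussian vector with mean $\boldsymbol{\mu}(s_1,s_2)$ and fixed covariance
$\Sigma$ has Fisher information matrix (FIM)
$I_{ij}=\partial_i\boldsymbol{\mu}^T\Sigma^{-1}\partial_j\boldsymbol{\mu}$
(Abbott and Dayan, 1999). This expression is unchanged by an invertible linear
transformation of the vector. The asymptotic variance of the optimal estimate of
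$s_1$ is $V=(I^{-1})_{11}$, and encoding accuracy is $1/V$. The claim to be
proved is
\begin{equation}
\frac{dV}{dw}<0\qquad\text{for } 0.5<w\leq1 .
\label{claim}
\end{equation}
In the setting of Orhan and Ma (2015), the stimulus space is a circle, $A$ and
$B$ are circulant, and $\m_2$ is a circular shift of $\m_1$. We refer to these
assumptions as \emph{circular symmetry}.

\subsection*{The effect of the mixing weight on the variance}
Put $\rr_\pm=\rr_1\pm\rr_2$ and $t=2w-1>0$. From Equation~\ref{model}, the means
of these vectors are
\begin{equation}
\mathbb{E}[\rr_+]=\f(s_1)+\f(s_2),\qquad
\mathbb{E}[\rr_-]=t\,\big(\f(s_1)-\f(s_2)\big).
\label{means}
\end{equation}
Their covariances are $Q_\pm=2\sigma^2(A\pm B)$, which are positive definite
because $Q$ is, and their cross-covariance is $\sigma^2(A-B+B-A)=0$. The FIM is
therefore the sum of their separate FIMs. In terms of the norms
$\|\y\|_\pm^2=\y^TQ_\pm^{-1}\y$, which do not involve $w$, this says that for
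every $\x\in\mathbb{R}^2$:
\begin{equation}
\x^TI\x=\|x_1\m_1+x_2\m_2\|_+^2+t^2\,\|x_1\m_1-x_2\m_2\|_-^2 .
\label{fim}
\end{equation}
The right-hand side vanishes only if $x_1\m_1=x_2\m_2=0$, so $I$ is positive
definite.

Under circular symmetry, circular shifts preserve both norms, so
$I_{11}=I_{22}$. Hence
\[
V=\frac{I_{11}}{I_{11}^2-I_{12}^2}
 =\frac{1}{2(I_{11}+I_{12})}+\frac{1}{2(I_{11}-I_{12})}.
\]
The last two denominators are the values of Equation~\ref{fim} at $\x=(1,1)^T$
and $\x=(1,-1)^T$. Thus:
\begin{equation}
\boxed{\;V=\frac{1}{\|\m_1+\m_2\|_+^2+t^2\|\m_1-\m_2\|_-^2}
          +\frac{1}{\|\m_1-\m_2\|_+^2+t^2\|\m_1+\m_2\|_-^2}\;}
\label{variance}
\end{equation}
Both coefficients of $t^2$ are nonnegative, and they cannot both be zero since
$\m_1\neq0$. Because $d(t^2)/dw=4t>0$, we have $dV/dw<0$. This completes the
proof.

\subsection*{Populations without circular symmetry}
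Equation~\ref{fim} did not use circular symmetry, and it implies the claim by
itself. Let $\vv=I^{-1}(1,0)^T$, so that $v_1=V>0$, and put
\[
\va=v_1\m_1+v_2\m_2,\qquad \vb=v_1\m_1-v_2\m_2 .
\]
Since $I\vv=(1,0)^T$, both $(v_1,v_2)I\vv$ and $(v_1,-v_2)I\vv$ equal $V$.
Writing $\langle\cdot,\cdot\rangle_\pm$ for the inner products of the two norms,
the bilinear form of Equation~\ref{fim} turns these equalities into:
\begin{equation}
V=\|\va\|_+^2+t^2\|\vb\|_-^2,\qquad
V=\langle\va,\vb\rangle_++t^2\langle\va,\vb\rangle_- .
\label{twoways}
\end{equation}
The second equality forces $\vb\neq0$. Differentiating the inverse of $I$, we
get:
\begin{equation}
\frac{dV}{dw}=-\vv^T\frac{dI}{dw}\vv=-4t\,\|\vb\|_-^2<0 .
\label{derivative}
\end{equation}

\subsection*{Large $n$}
Orhan and Ma (2015) state their result for large $n$ and for the limited-range
correlations
\begin{equation}
A=(1-c_0)\,\mathrm{Id}+c_0E,\qquad B=\beta c_0E,\qquad
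E_{kl}=\exp\big(-|\phi_k-\phi_l|/L\big),
\label{limited}
\end{equation}
where $|\phi_k-\phi_l|$ is angular distance, $L>0$, $0\leq c_0<1$, and their
large $n$ expressions require $0\leq\beta<1$. Those expressions (Equations
35--39 of the arXiv version) amount to replacing $A$ with a circulant matrix
with positive eigenvalues and $B$ with $\beta$ times that matrix. The resulting
covariance is positive definite and has the form of Equation~\ref{cov}. Their
large $n$ statement is thus a special case of Equation~\ref{variance}.

We can also show, with no approximation, that the strict inequality survives as
$n\to\infty$. The matrix $E$ is positive semidefinite, by a standard argument:
cut the circle along random diameters whose orientations form a Poisson process
of rate $1/L$ on $[0,\pi)$. Then $E_{kl}$ is the probability that $\phi_k$ and
$\phi_l$ lie on the same arc, so $E$ is an average of matrices made of all-ones
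diagonal blocks, up to reordering. It follows that $0\preceq B\preceq\beta A$ in
the positive semidefinite order, and hence
\[
Q_-\preceq Q_+\preceq\kappa\,Q_-,\qquad \kappa=\frac{1+\beta}{1-\beta}.
\]
Each of our two norms is therefore at most $\sqrt\kappa$ times the other. We
apply the Cauchy--Schwarz inequality to the second equality in
Equation~\ref{twoways}, and use $\|\va\|_+^2\leq V$ from the first:
\[
V\leq\sqrt\kappa\,(1+t^2)\,\|\va\|_+\|\vb\|_-\leq2\sqrt{\kappa V}\,\|\vb\|_- .
\]
Thus $4\|\vb\|_-^2\geq V/\kappa$, and Equation~\ref{derivative} gives a bound
that does not depend on $n$:
\begin{equation}
\frac{d\log V}{dw}\leq-\frac{1-\beta}{1+\beta}\,(2w-1).
\label{uniform}
\end{equation}
For $0.5<w'<w\leq1$ and $t'=2w'-1$, integration yields
$V(w')/V(w)\geq\exp\big[(t^2-t'^2)/(4\kappa)\big]>1$. This holds for every $n$,
and so in any limit $n\to\infty$.

\subsection*{Optimal mixing by two neurons}
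Orhan and Ma (2015) also use Lagrange multipliers to find the best way for two
neurons to mix two stimuli. The noise has variance $\sigma^2$, correlation
$\rho\in(-1,1)$ and covariance matrix $\Sigma$. If $\J$ is the $2\times2$
Jacobian of the mean responses, the problem is to minimize the total variance
$\Tr[\J^{-1}\Sigma\J^{-T}]$ over invertible $\J$ with $\Tr[\J^T\J]=K$.

Let $c=\Tr[\Sigma^{1/2}]/K$. Expanding the Frobenius norm below and using
$\Tr[\J^{-1}\Sigma^{1/2}\J]=\Tr[\Sigma^{1/2}]=cK$, we find:
\begin{equation}
\Tr[\J^{-1}\Sigma\J^{-T}]=c^2K+\big\|\J^{-1}\Sigma^{1/2}-c\,\J^T\big\|_F^2 .
\label{square}
\end{equation}
The last term vanishes exactly when $\J\J^T=\Sigma^{1/2}/c$. Such matrices exist
and satisfy the constraint, so they are precisely the global minimizers. This
square-root solution is well known in the design of zero-forcing precoders for
communication channels (e.g., Ding et al., 2003). Writing $\rho=\sin2\psi$ with
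$|\psi|<\pi/4$, we have:
\begin{equation}
\Sigma^{1/2}=\sigma\begin{bmatrix}\cos\psi&\sin\psi\\ \sin\psi&\cos\psi\end{bmatrix},
\qquad
\J\J^T=\frac K2\begin{bmatrix}1&\tan\psi\\ \tan\psi&1\end{bmatrix}.
\label{gram}
\end{equation}

\section*{Results}
\subsection*{Linear mixing reduces encoding accuracy}
For additive Gaussian noise, encoding accuracy strictly decreases as $w$ falls
from 1 toward 0.5 ({\it Materials and Methods}). This is true for every number
of neurons, every positive definite covariance of the form in
Equation~\ref{cov}, and all tuning functions and stimuli with $\m_1,\m_2\neq0$.
Identical stimuli need no separate treatment. For limited-range correlations
with $\beta<1$, the relative loss has a lower bound that depends only on the
weights and on $\beta$ (Equation~\ref{uniform}), so adding neurons cannot remove
it.

{\bf Dependence on the stimuli:} Equation~\ref{variance} also shows why similar
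stimuli suffer so much. As $w\to0.5$, its second term tends to
$1/\|\m_1-\m_2\|_+^2$, which is large when the two derivative profiles nearly
coincide. For $s_1=s_2$ and $B=\beta A$, the equation reduces to:
\begin{equation}
\frac{V(w)}{V(1)}=\frac{1+\beta}{2}+\frac{1-\beta}{2(2w-1)^2}.
\end{equation}
At $w=0.6$, this ratio is $11.8$ for $\beta=0.1$ and $2.2$ for $\beta=0.9$.
Across-group correlations help here because shared noise cancels in $\rr_-$, the
only channel that mixing weakens.

\subsection*{Generalization to other decoders}
Equation~\ref{means} also lets us compare two weights without using Fisher
information. Let $0.5\leq w'<w\leq1$ and $\lambda=(2w'-1)/(2w-1)$. Given
responses generated with weight $w$, keep $\rr_+$ and replace $\rr_-$ with
\begin{equation}
\lambda\,\rr_-+\sqrt{1-\lambda^2}\;\boldsymbol{\xi},
\end{equation}
where $\boldsymbol{\xi}$ is independent Gaussian noise with mean zero and
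covariance $Q_-$. For every stimulus pair, the new responses are Gaussian with
exactly the mean and covariance that belong to weight $w'$. Any decoder of the
more mixed population can therefore be reproduced by a randomized decoder of the
less mixed one. Hence mixing cannot lower the smallest attainable expected loss,
whatever the prior and the loss function. This is a comparison of experiments in
the sense of Blackwell (1953), of a kind that is classical for Gaussian models
(Hansen and Torgersen, 1974).

\subsection*{Conditions for optimal mixing}
The rows of $\J$ are the gradients of the two neurons' mean responses. By
Equation~\ref{gram}, a mixing rule is globally optimal if and only if both
gradients have norm $\sqrt{K/2}$ and the angle $\theta^\ast$ between them
satisfies:
\begin{equation}
\cos\theta^\ast=\tan\psi=\frac{\rho}{1+\sqrt{1-\rho^2}} .
\end{equation}
For $\rho\neq0$, this equals $(1-\sqrt{1-\rho^2})/\rho$, the value found by
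Orhan and Ma (2015).

\section*{Discussion}
Weighted averaging leaves the sum of the two groups' responses untouched, and it
multiplies the signal in their difference by $2w-1$ without reducing the noise.
This is enough to explain why it lowers encoding accuracy. The tuning functions
and the correlation structure enter Equation~\ref{variance} only through four
nonnegative numbers, whose values do not matter for the sign of the effect.
Fourier methods (Sompolinsky et al., 2001; Orhan and Ma, 2015) remain useful for
evaluating these numbers, for instance to learn how accuracy depends on the
correlation length.

Like the original proof, ours requires that the two groups be symmetric and that
the noise be additive. Orhan and Ma (2015) also observe the same monotonicity
numerically for correlated Poisson-like noise. In that model the two groups have
different response variances, so $\rr_+$ and $\rr_-$ are generally correlated,
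and our argument does not prove that numerical observation.

\end{document}
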